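# Artificial local minimizers in semivectorial bilevel programming under generic linear perturbations

Claude

*Autonomous unpublished manuscript*

*The role of sharp efficient points, with applications to bilevel optimal control*

We study semivectorial bilevel programs with convex lower level in separable reflexive Banach spaces, together with their weighted-sum surrogate. Dempe and Mehlitz showed that a point is a local minimizer of the original program if it is one of the surrogate for *all* associated weights and the scalarized solution mapping is closed. We prove that, after a generic linear perturbation of the objectives of both levels, *one arbitrary* weight suffices unless the follower's decision is a sharp efficient point. No differentiability is needed. Closedness can be replaced by well-posedness of one scalarized problem, and it can be dropped for finite-dimensional semialgebraic lower level data. At sharp points, both hypotheses of Dempe and Mehlitz remain necessary even generically. For $k$ differentiable objectives, $q$ differentiable inequality constraints satisfying Slater's condition, and $m$ lower level variables, generic absence of artificial local minimizers is guaranteed exactly when $q=0$ or $k+q\le m+1$. It also holds for box-constrained control problems with differentiable and $L^1$ costs.

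**Keywords:** Bilevel programming, Genericity, Local minimizers, Multiobjective optimization, Optimal control

**MSC:** 49J27, 90C29, 90C31, 90C48

## 1 Introduction

In a semivectorial bilevel program, the follower has several objectives and answers the leader's decision with a weakly efficient point, see [Bonnel and Morgan, 2006]. If the follower's problem is convex, these points are the minimizers of weighted sums of the objectives. Handing the weights to the leader gives a scalar bilevel program, which was used in [Bonnel and Morgan, 2012, Dempe et al., 2013] to obtain existence results and optimality conditions.

Contrary to what these two papers state, the surrogate can have *artificial* local minimizers, i.e. local minimizers which do not yield local minimizers of the original program. This was discovered in [Dempe and Mehlitz, 2018]. The corrected statement, Theorem 3.2 of that paper, requires local optimality for all weights associated with the given point and closedness of the scalarized solution mapping. It parallels the result of [Dempe and Dutta, 2012] on the Karush-Kuhn-Tucker (KKT) reformulation, and it was extended to finite-dimensional programs with implicit variables in [Benko and Mehlitz, 2021, Section 4.1]. A local solver, however, returns only one weight.

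One weight is enough if the projection which forgets the weight is open, see [Levin et al., 2022] for general lifts. In particular, it is enough if closedness holds and the weight is unique. Uniqueness follows from rank conditions on the gradients, as in [Roy et al., 2023]. The closest genericity result we know is [Hamada and Ichiki, 2021, Theorem 4]. It concerns $k$ strongly convex $C^2$ objectives on $\mathbb R^m$ without constraints or upper level variables. If $m\ge k$ and $m>2k-4$, almost every linear perturbation makes all weights unique. Generic properties of the KKT reformulation of smooth scalar bilevel programs are studied in [Allende and Still, 2013]. Both papers rely on transversality, and hence on smoothness and finite dimension.

We show that the one-weight statement is generically true at every point where the follower's decision is not *sharp*, i.e. not an isolated efficient point of order one (Theorem 3.5). The spaces must be separable and reflexive. The data only need to be continuous, and convex in the follower's variable. In addition, one of three conditions is required:

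- the closedness assumed by Dempe and Mehlitz,
- well-posedness of the scalarized problem at the given weight, or
- finite-dimensional semialgebraic lower level data.

The last two involve no constraint qualification.

The proof rests on the following observation. If the weight at a local minimizer is not unique, the same point solves an auxiliary problem whose weights are confined to a rational hyperplane. That problem is unaffected by a certain family of perturbations. Hence the point stays weakly efficient while these perturbations vary, and generically this forces it to be sharp.

Section 2 introduces the perturbed problems. Section 3 contains the main theorem and shows that sharp points have to be excluded. In Section 4, we apply it to finitely many inequality constraints and to optimal control. Section 5 comments on the scope of the results.

**Notation** We write $\Delta^k$ for the standard simplex in $\mathbb R^k$, and $x\cdot y$ and $|x|$ for the Euclidean product and norm. For $a\in(\mathcal Y^*)^k$, $u\in\mathcal Y^*$, and $v\in\mathbb R^k$, we set $v\cdot a:=\sum_jv_ja_j$ and $v\otimes u:=(v_1u,\dots,v_ku)$. A set-valued mapping is *closed at a point* if its graph contains the limit of each convergent sequence in the graph whose arguments tend to this point.

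A subset of a separable Banach space is *negligible* if it is meager and, in case the space is finite-dimensional, also Lebesgue null. Countable unions of negligible sets are negligible, and complements of negligible sets are dense. By $\mathfrak S$ we denote the $\sigma$-algebra generated by the analytic sets, i.e. by projections of Borel sets. We use three facts from [Kechris, 1995].

**(F1)** If a Borel set $C\subset T_1\times T_2$, with $T_1,T_2$ Polish, has compact sections $\{t_2\mid (t_1,t_2)\in C\}$, then its projection onto $T_1$ is Borel (Theorem 18.18).

**(F2)** Continuous injections between Polish spaces map Borel sets to Borel sets (Theorem 15.1).

**(F3)** Let $L$ be a closed complemented subspace of a separable Banach space $P$ and let $N\in\mathfrak S$. If $(N-p)\cap L$ is negligible in $L$ for all $p\in P$, then $N$ is negligible. Indeed, $N$ has the Baire property and is universally measurable (Theorems 21.6 and 21.10), so the theorems of Kuratowski-Ulam (Theorem 8.41) and Fubini apply.

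## 2 The perturbed problem and its surrogate

The following assumption is in force throughout. Apart from the requirements on the spaces, it is the setting of [Dempe and Mehlitz, 2018].

**Assumption 2.1.** *The Banach spaces $\mathcal X$ and $\mathcal Y\ne\{0\}$ are separable and reflexive, $\mathcal W:=\mathcal X\times\mathcal Y$, and $X_{\rm ad}\subset\mathcal X$ is nonempty and closed. The set $K$ is a closed convex cone in a Banach space $\mathcal Z$. The mappings $F\colon\mathcal W\to\mathbb R$, $f\colon\mathcal W\to\mathbb R^k$ with $k\ge2$, and $g\colon\mathcal W\to\mathcal Z$ are continuous. For $x\in X_{\rm ad}$, each $f_j(x,\cdot)$ is convex and $g(x,\cdot)$ is $-K$-convex.*

We only use $g$ through the mapping $\Gamma(x):=\{y\mid g(x,y)\in K\}$, $x\in X_{\rm ad}$, which has a closed graph and convex images. Points of $\mathcal W$ are written as $w=(x,y)$. A *tilt* is a pair $(a,c)\in\mathcal P:=(\mathcal Y^*)^k\times\mathcal W^*$. It defines
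$$f^a_j(x,y):=f_j(x,y)+\langle a_j,y\rangle,\qquad F^c(w):=F(w)+\langle c,w\rangle .$$
The constraints are not perturbed.

Let $\Psi_a(x)$ be the set of weakly efficient points of $f^a(x,\cdot)$ on $\Gamma(x)$. It consists of those $y\in\Gamma(x)$ for which no $y'\in\Gamma(x)$ satisfies $f_j^a(x,y')<f_j^a(x,y)$ for all $j$. Furthermore, set
$$\Phi_a(x,z):=\operatorname*{argmin}_{y\in\Gamma(x)}z\cdot f^a(x,y),\qquad \Theta_a(x,y):=\{z\in\Delta^k\mid y\in\Phi_a(x,z)\}.$$
The sets $\Theta_a(w)$ are convex and compact. By convexity, $\Psi_a(x)=\bigcup_{z\in\Delta^k}\Phi_a(x,z)$. We compare
$$F^c(x,y)\to\min_{x,y},\qquad x\in X_{\rm ad},\quad y\in\Psi_a(x)\tag{SVBPP$_{a,c}$}$$
with its surrogate
$$F^c(x,y)\to\min_{x,y,z},\qquad (x,z)\in X_{\rm ad}\times\Delta^k,\quad y\in\Phi_a(x,z).\tag{BPP$_{a,c}$}$$

**Theorem 2.2** ([Dempe and Mehlitz, 2018, Theorem 3.2]). *If $\bar w$ is a local minimizer of (SVBPP$_{a,c}$), then $(\bar w,z)$ is a local minimizer of (BPP$_{a,c}$) for all $z\in\Theta_a(\bar w)$. The converse holds for a feasible point $\bar w$ if $\Phi_a$ is closed at all points of $\{\bar x\}\times\Delta^k$.*

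This closedness holds for every $a$ if $\Gamma$ is lower semicontinuous at $\bar x$, see the proof of Lemma 3.7 in the same paper.

**Definition 2.3.** *A point $(x,y)\in\operatorname{gph}\Gamma$ is called* sharp for $a$ *if there is $\alpha>0$ such that*
$$\max_j\big(f_j^a(x,y')-f_j^a(x,y)\big)\ge\alpha\|y'-y\|\qquad\text{for all }y'\in\Gamma(x).$$

This is strict efficiency of order one, see [Jiménez, 2002]. Passing to difference quotients, we see that a sharp point satisfies
$$\max_j\,(f_j^a(x,\cdot))'(y;d)\ge\alpha\|d\|\qquad\text{for all }d\in\operatorname{cone}(\Gamma(x)-y).\tag{1}$$

Without a perturbation of the lower level, artificial local minimizers also occur at points which are not sharp.

**Example 2.4.** Let $X_{\rm ad}=[0,1]$, $\Gamma\equiv\mathbb R$, $f(x,y)=\frac12\big((y-x)^2,(y+x)^2\big)$, and $F(x,y)=y+x/2$. Then $\Phi_0(x,z)=\{(z_1-z_2)x\}$, and the origin is not sharp for $a=0$. For all small $c$, the origin with the weight $(1,0)$ is a local minimizer of (BPP$_{0,c}$). However, $F^c(x,-x)<0$ and $-x\in\Psi_0(x)$ hold for $x\in(0,1]$.

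## 3 On the relationship between local minimizers under generic tilts

We collect all tilted scalar problems in the set
$$\mathcal M:=\Big\{(x,y,z,b)\in X_{\rm ad}\times\mathcal Y\times\Delta^k\times\mathcal Y^*\ \Big|\ y\in\operatorname*{argmin}_{y'\in\Gamma(x)}\big(z\cdot f(x,y')+\langle b,y'\rangle\big)\Big\}.$$
For $Q\subset\mathcal W\times\Delta^k\times\mathcal Y^*$, put $Q[a]:=\{(w,z)\mid(w,z,z\cdot a)\in Q\}$. Then $\mathcal M[a]$ is the feasible set of (BPP$_{a,c}$). For $v\in\mathbb Q^k$, define
$$R_v:=\{(a,w)\mid (w,z)\in\mathcal M[a]\text{ for some }z\text{ with }v\cdot z\ge1\},$$
$$U_v(a,w):=\{u\in\mathcal Y^*\mid(a+v\otimes u,w)\in R_v\}.$$
We will repeatedly use the identity
$$z\cdot(a+v\otimes u)=z\cdot a+(v\cdot z)\,u.\tag{2}$$

**Lemma 3.1.** *The sets $\mathcal M$ and $R_v$ are Borel.*

*Proof.* A point $(x,y,z,b)$ of the closed set $\operatorname{gph}\Gamma\times\Delta^k\times\mathcal Y^*$ lies outside $\mathcal M$ if and only if there are $n\in\mathbb N$ and $y'$ with
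$$y'\in\Gamma(x),\qquad\|y'\|\le n,\qquad z\cdot\big(f(x,y')-f(x,y)\big)+\langle b,y'-y\rangle\le-1/n.$$
For fixed $n$, these conditions define a norm closed set of tuples $(x,y,z,b,y')$. Its sections in $y'$ are closed, bounded, and convex, hence weakly compact. The ball $\{\|y'\|\le n\}$ is compact and metrizable in the weak topology, and its weak and norm Borel sets coincide. By (F1), $\mathcal M$ is Borel. Since the sets $\{z\in\Theta_a(w)\mid v\cdot z\ge1\}$ are compact, (F1) also shows that $R_v$ is Borel. □

Sharpness is known to be related to the persistence of efficiency under linear perturbations, see [Georgiev et al., 2013, Zamani et al., 2015]. We need a version for perturbations of the form $v\otimes u$.

**Lemma 3.2.** *The set $U_v(a,w)$ is closed and convex. If it contains $0$ in its interior, then $w$ is sharp for $a$. Moreover, the set $E_v:=\{(a,w)\mid 0\in\operatorname{bd}U_v(a,w)\}$ is Borel.*

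*Proof.* The set $U_v(a,w)$ is empty unless $w=(x,y)\in\operatorname{gph}\Gamma$. For such $w$, substitute $\zeta=z/(v\cdot z)$ and use (2). Then $u\in U_v(a,w)$ holds if and only if some $\zeta$ in the compact convex set $\{\zeta\in\mathbb R^k_+\mid v\cdot\zeta=1,\ \sum_j\zeta_j\le1\}$ satisfies
$$\zeta\cdot\big(f^a(x,y')-f^a(x,y)\big)+\langle u,y'-y\rangle\ge0\qquad\text{for all }y'\in\Gamma(x).$$
These inequalities are linear and continuous in $(\zeta,u)$, which gives closedness and convexity.

Let $U_v(a,w)$ contain the closed ball of radius $\alpha>0$ around $0$. Given $y'\in\Gamma(x)\setminus\{y\}$, choose $u$ in this ball with $\langle u,y'-y\rangle=-\alpha\|y'-y\|$. The associated $\zeta$ satisfies $\zeta\cdot(f^a(x,y')-f^a(x,y))\ge\alpha\|y'-y\|>0$. As $\zeta\ge0$ and $\sum_j\zeta_j\le1$, some component of $f^a(x,y')-f^a(x,y)$ is at least $\alpha\|y'-y\|$. Thus $w$ is sharp.

Finally, let $D\subset\mathcal Y^*$ be countable and dense. Since $U_v(a,w)$ is closed, $(a,w)\in E_v$ means that $(a,w)\in R_v$ and that for each $n$ there is $u\in D$ with $\|u\|<1/n$ and $(a+v\otimes u,w)\notin R_v$. This is a Borel condition by Lemma 3.1. □

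Since $F$ is continuous, there is a countable base $\mathcal O$ of $\mathcal W\times\mathbb R^k$ consisting of open balls on which $(w,z)\mapsto F(w)$ is bounded. If $\mathcal W$ is finite-dimensional, we use Euclidean norms. For a Borel set $Q\subset\mathcal W\times\Delta^k\times\mathcal Y^*$, $v\in\mathbb Q^k$, and $O\in\mathcal O$, let
$$S_{Q,v,O}(a):=\operatorname{cl}\{w\mid (w,z)\in Q[a]\cap O\text{ for some }z\text{ with }v\cdot z=0\}.$$
By (2), this set does not change if $a$ is replaced by $a+v\otimes u$.

The next lemma is the core of the argument. Its first assertion uses the classical link between uniqueness of minimizers and differentiability of the optimal value, see [Phelps, 1993].

**Lemma 3.3.** *For $Q$, $v$, and $O$ as above, there is a negligible set $N_{Q,v,O}\subset\mathcal P$ outside of which the following assertions hold.*

*(i) The function $F^c$ has at most one minimizer on $S_{Q,v,O}(a)$.*

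*(ii) If $w$ is such a minimizer and $(a,w)\in R_v$, then $w$ is sharp for $a$.*

*Proof.* Write $S:=S_{Q,v,O}$ and $\theta(a,c):=\inf_{w\in S(a)}F^c(w)$. By continuity of $F^c$, omitting the closure in the definition of $S(a)$ does not change $\theta$. Hence each set $\{\theta<t\}$ is the projection of a Borel set. It follows that $\theta$ and all its translates are $\mathfrak S$-measurable. On $\mathcal P_0:=\{(a,c)\mid S(a)\ne\varnothing\}\in\mathfrak S$, the function $\theta$ is finite and concave in $c$.

(i) Let $\{e_n\}_{n\in\mathbb N}$ be dense in $\mathcal W^*\setminus\{0\}$. The one-sided derivatives of $t\mapsto\theta(a,c+te_n)$ at $0$ are $\mathfrak S$-measurable on $\mathcal P_0$. The set where they differ meets each line parallel to $(0,e_n)$ in a countable set, so it is negligible by (F3). Let $N_1$ be the union of these sets over $n$. On $\mathcal P_1:=\mathcal P_0\setminus N_1$, the two-sided derivatives $\delta_n(a,c)$ form an $\mathfrak S$-measurable mapping $\delta\colon\mathcal P_1\to\mathbb R^{\mathbb N}$.

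Let $(a,c)\in\mathcal P_1$ and let $w$ minimize $F^c$ on $S(a)$. Then $\theta(a,c+te_n)\le\theta(a,c)+t\langle e_n,w\rangle$ for all $t\in\mathbb R$. Therefore
$$\delta(a,c)=\iota(w):=(\langle e_n,w\rangle)_{n\in\mathbb N}.\tag{3}$$
Since $\iota$ is injective, (i) holds outside $N_1$.

(ii) For $v=0$, the set $R_v$ is empty and we take $N_{Q,v,O}:=N_1$. Let $v\ne0$. By Lemma 3.2 and (F2), the set $\hat E:=\{(a,\iota(w))\mid(a,w)\in E_v\}$ is Borel. Thus
$$N_2:=\{(a,c)\in\mathcal P_1\mid(a,\delta(a,c))\in\hat E\}$$
belongs to $\mathfrak S$.

Fix $(a,c)\in\mathcal P$ and consider $\{u\in\mathcal Y^*\mid(a+v\otimes u,c)\in N_2\}$. Like $S$, the objects $\theta$, $\mathcal P_1$, and $\delta$ are invariant under $a\mapsto a+v\otimes u$. So this set is empty unless $(a,c)\in\mathcal P_1$ and $\delta(a,c)=\iota(w)$ for some $w$. In that case, $w$ is unique and independent of $u$. Because $U_v(a+v\otimes u,w)=U_v(a,w)-u$, the set then equals $\operatorname{bd}U_v(a,w)$.

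The boundary of a closed convex set is negligible. Applying (F3) with $L=\{(v\otimes u,0)\mid u\in\mathcal Y^*\}$, we find that $N_2$ is negligible.

Put $N_{Q,v,O}:=N_1\cup N_2$. Let $(a,c)$ lie outside this set and let $w$ be as in (ii). Then $0\in U_v(a,w)$, while (3) gives $(a,w)\notin E_v$. Hence $0\in\operatorname{int}U_v(a,w)$, and Lemma 3.2 applies. □

For semialgebraic data, we will work with the closure of $\mathcal M$.

**Lemma 3.4.** *Let $\mathcal W$ be finite-dimensional and let $f$ and $\operatorname{gph}\Gamma$ be semialgebraic. Then $(\operatorname{cl}\mathcal M)[a]\subset\operatorname{cl}(\mathcal M[a])$ for all $a$ outside a negligible set.*

*Proof.* For $O\in\mathcal O$, the set $A_O:=\{a\mid\mathcal M[a]\cap O\ne\varnothing\}$ is semialgebraic by the Tarski-Seidenberg theorem. So $\operatorname{cl}A_O\setminus A_O$ is a semialgebraic set of less than full dimension, see [Bochnak et al., 1998, Proposition 2.8.13], and hence negligible. Let $a$ lie in none of these countably many sets.

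Suppose that $(w_l,z_l,b_l)\in\mathcal M$ converges to $(w,z,z\cdot a)$. The tilts $a^l:=a+(1,\dots,1)\otimes(b_l-z_l\cdot a)$ converge to $a$ and satisfy $(w_l,z_l)\in\mathcal M[a^l]$. For each $O\in\mathcal O$ containing $(w,z)$, this gives $a\in\operatorname{cl}A_O$ and thus $a\in A_O$. Consequently, $(w,z)\in\operatorname{cl}(\mathcal M[a])$. □

We can now prove the main result.

**Theorem 3.5.** *Under Assumption 2.1, there is a negligible set $N\subset\mathcal P$ with the following property. Let $(a,c)\notin N$, and let $(\bar w,\bar z)=(\bar x,\bar y,\bar z)$ be any local minimizer of (BPP$_{a,c}$) such that $\bar w$ is not sharp for $a$. Suppose that one of these conditions holds:*

*(C1) $\Phi_a$ is closed at all points of $\{\bar x\}\times\Delta^k$;*

*(C2) every bounded sequence $(x_l,\eta_l)\in\operatorname{gph}\Gamma$ with $x_l\to\bar x$ and $\limsup_l\bar z\cdot f^a(x_l,\eta_l)\le\bar z\cdot f^a(\bar w)$ satisfies $\eta_l\to\bar y$;*

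*(C3) $\mathcal W$ is finite-dimensional, and $f$ and $\operatorname{gph}\Gamma$ are semialgebraic.*

*Then $\Theta_a(\bar w)=\{\bar z\}$, and $\bar w$ is a strict local minimizer of (SVBPP$_{a,c}$).*

*Proof.* Let $N$ be the union of the sets $N_{Q,v,O}$ over $Q\in\{\mathcal M,\operatorname{cl}\mathcal M\}$, $v\in\mathbb Q^k$, and $O\in\mathcal O$. If (C3) holds, we add all $(a,c)$ with $a$ in the exceptional set of Lemma 3.4. Then $N$ is negligible.

Fix $(a,c)$ and $(\bar w,\bar z)$ as in the statement, and select one of the three conditions which is valid. Put $Q:=\mathcal M$ for (C1) and (C2), and $Q:=\operatorname{cl}\mathcal M$ for (C3).

Choose $O\in\mathcal O$ containing $(\bar w,\bar z)$ such that $F^c(w)\ge F^c(\bar w)$ for all $(w,z)\in\mathcal M[a]\cap O$. As $O$ is open, we have $Q[a]\cap O\subset\operatorname{cl}(\mathcal M[a]\cap O)$, where Lemma 3.4 is used for (C3). Thus
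$$F^c\ge F^c(\bar w)\quad\text{on }S_{Q,v,O}(a)\qquad\text{for all }v\in\mathbb Q^k.\tag{4}$$
If $v\cdot\bar z\ge1$, then $(a,\bar w)\in R_v$. Since $\bar w$ is not sharp, (4) and Lemma 3.3(ii) yield
$$\bar w\notin S_{Q,v,O}(a)\qquad\text{for all }v\in\mathbb Q^k\text{ with }v\cdot\bar z\ge1.\tag{5}$$

We claim that
$$(w_l,z_l)\in\mathcal M[a],\quad w_l=(x_l,y_l)\to\bar w\qquad\Longrightarrow\qquad z_l\to\bar z.\tag{6}$$
Otherwise, we may assume that $z_l\to\hat z\in\Delta^k\setminus\{\bar z\}$. Choose $\tau\in(0,1)$ such that $z':=(1-\tau)\bar z+\tau\hat z$ satisfies $(\bar w,z')\in O$. Distinct points of $\Delta^k$ are linearly independent, so there is $v\in\mathbb Q^k$ with $v\cdot\bar z>1$ and $v\cdot z'<0$. Then $v\cdot\hat z<0$. For large $l$, define
$$t_l:=\frac{v\cdot\bar z}{v\cdot\bar z-v\cdot z_l}\in(0,1),\qquad z_l^*:=(1-t_l)\bar z+t_lz_l .$$
We have $v\cdot z_l^*=0$, $t_l\to t\in(0,\tau)$, and $z^*_l\to z^*:=(1-t)\bar z+t\hat z$. Moreover, $v\cdot z^*=0$, and $(\bar w,z^*)\in O$ by convexity of $O$. We show that $\bar w\in S_{Q,v,O}(a)$, which contradicts (5).

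Under (C1), we have $\hat z\in\Theta_a(\bar w)$. By convexity, $z^*\in\Theta_a(\bar w)$, and so $\bar w\in S_{Q,v,O}(a)$.

For the other cases, put $\kappa:=0$ under (C2) and $\kappa:=1$ under (C3). For large $l$, let $\eta_l$ minimize
$$z_l^*\cdot f^a(x_l,\cdot)+\tfrac\kappa2\|\cdot-y_l\|^2\qquad\text{on }\{y\in\Gamma(x_l)\mid\|y-\bar y\|\le1\}.$$
This set contains $y_l$, and a minimizer exists by convexity and reflexivity. Comparing $\eta_l$ with $y_l$ and using $z_l\cdot f^a(x_l,y_l)\le z_l\cdot f^a(x_l,\eta_l)$, we obtain
$$(1-t_l)\,\bar z\cdot f^a(x_l,\eta_l)+\tfrac\kappa2\|\eta_l-y_l\|^2\le(1-t_l)\,\bar z\cdot f^a(x_l,y_l).\tag{7}$$
Under (C2), this implies $\eta_l\to\bar y$. Under (C3), each accumulation point $\eta$ of the bounded sequence $\{\eta_l\}$ lies in $\Gamma(\bar x)$, so that $\bar z\cdot f^a(\bar x,\eta)\ge\bar z\cdot f^a(\bar w)$. Passing to the limit in (7) gives $\eta=\bar y$. Hence $\eta_l\to\bar y$ in both cases.

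The ball constraint is therefore inactive for large $l$, and by convexity it can be dropped. Linearizing the quadratic term at the minimizer, we find
$$\big(x_l,\ \eta_l,\ z_l^*,\ z_l^*\cdot a+\kappa(\eta_l-y_l)\big)\in\mathcal M .$$
Under (C2), this means $(x_l,\eta_l,z_l^*)\in Q[a]\cap O$ for large $l$. Under (C3), taking the limit gives $(\bar w,z^*)\in Q[a]\cap O$. In either case $\bar w\in S_{Q,v,O}(a)$. This proves (6).

Applying (6) to constant sequences shows $\Theta_a(\bar w)=\{\bar z\}$. By (6) again, each $w\in\operatorname{gph}\Psi_a$ close enough to $\bar w$ has a weight $z\in\Theta_a(w)$ with $(w,z)\in O$. All these points, including $\bar w$, belong to $S_{Q,0,O}(a)$. By (4) and Lemma 3.3(i), $\bar w$ is the only minimizer of $F^c$ on this set. □

If $\mathcal Y$ is finite-dimensional, (C2) holds whenever $\Phi_a(\bar x,\bar z)=\{\bar y\}$, for instance if all $f_j(\bar x,\cdot)$ are strictly convex. Condition (C3) covers polynomial and semidefinite lower level problems with semialgebraic $X_{\rm ad}$, and it places no further restriction on $F$. In both situations, the two hypotheses of Theorem 2.2 are generically superfluous at non-sharp points.

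At sharp points, neither hypothesis can be dispensed with, even generically and for semialgebraic data.

**Example 3.6.** Let $X_{\rm ad}=[0,1]$, $\mathcal Y=\mathbb R^k$, $f(x,y)=-y$, and $\Gamma(x)=\{y\mid|y|\le x\}$. Take any $z^\circ\in\Delta^k$ and any relatively open neighborhood $V\subsetneq\Delta^k$ of $z^\circ$. Put $n^\circ:=z^\circ/|z^\circ|$, and choose $\rho<1$ with $n^\circ\cdot z/|z|<\rho$ on the compact set $\Delta^k\setminus V$. Let
$$F(x,y):=\rho x-n^\circ\cdot y+2\max\{|y|-x,0\}.$$
For small $a$, we have $\Phi_a(x,z)=\{x\,n_a(z)\}$ with $n_a(z):=(z-z\cdot a)/|z-z\cdot a|$. Furthermore, $F^c(x,x\,n_a(z))=x\,\gamma_{a,c}(z)$, where $\gamma_{a,c}$ is continuous and converges uniformly to $z\mapsto\rho-n^\circ\cdot z/|z|$ as $(a,c)\to0$. Hence, for all small tilts, $\gamma_{a,c}>0$ on $\Delta^k\setminus V$ and $\gamma_{a,c}(z^\circ)<0$.

(a) The origin is sharp because $\Gamma(0)=\{0\}$, and $\Phi_a$ is closed. For all small tilts, $(0,0,z)$ is a local minimizer of (BPP$_{a,c}$) for every $z\in\Delta^k\setminus V$. Yet the origin is not a local minimizer of (SVBPP$_{a,c}$). So no fixed nonempty open set of weights can be left out of the test.

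(b) Let $k=2$, $z^\circ=(\frac34,\frac14)$, and $V=\{z\in\Delta^2\mid z_1>\frac23\}$. Replace $\Gamma(0)$ by the ray $C:=\{(t,-t)\mid t\ge0\}$. The new mapping is described by $x(|y|-x)\le0$ and $\operatorname{dist}(y,C)\le x$, so Assumption 2.1 holds. For small tilts, the origin is sharp, $F^c(0,\cdot)\ge0$ on $C$, and
$$\varnothing\ne\Theta_a(0,0)=\{z\in\Delta^2\mid(z-z\cdot a)\cdot(1,-1)\le0\}\subset\Delta^2\setminus V.$$
Thus $(0,0,z)$ is a local minimizer of (BPP$_{a,c}$) for *all* $z\in\Theta_a(0,0)$. The origin is still not a local minimizer of (SVBPP$_{a,c}$).

## 4 Generic absence of artificial local minimizers

We now turn to two problem classes in which sharp points are absent or harmless. Together with the first assertion of Theorem 2.2, the results below give a two-way correspondence of local minimizers.

### 4.1 Finitely many inequality constraints

**Assumption 4.1.** *Let $m:=\dim\mathcal Y\in\mathbb N\cup\{\infty\}$, $q\in\mathbb N\cup\{0\}$, and $\Gamma(x)=\{y\mid g_i(x,y)\le0,\ i=1,\dots,q\}$. For each $x\in X_{\rm ad}$, all $f_j(x,\cdot)$ and $g_i(x,\cdot)$ are Gâteaux differentiable, and some $\hat y$ satisfies $g_i(x,\hat y)<0$ for all $i$.*

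No differentiability of $F$, and none with respect to $x$, is required.

**Theorem 4.2.**

1. *Let Assumptions 2.1 and 4.1 hold, and let $q=0$ or $k+q\le m+1$. Then (BPP$_{a,c}$) has no artificial local minimizer for all $(a,c)$ outside a negligible set.*
2. *For all integers $k\ge2$ and $m,q\ge1$ with $k+q\ge m+2$, there is an instance with convex quadratic objectives and affine constraints which satisfies both assumptions and has an artificial local minimizer for every sufficiently small tilt.*

*Proof.* 1. Strictly feasible points are dense in $\Gamma(x)$ and remain feasible under small changes of $x$. Thus $\Gamma$ is lower semicontinuous, and (C1) holds everywhere. By Theorem 3.5, it suffices to consider a local minimizer $(\bar w,\bar z)$ with $\bar w$ sharp. Let $I$ be the set of active constraints at $\bar w$, and define
$$T\colon\mathcal Y\to\mathbb R^{k+|I|},\qquad Td:=\big((\langle\nabla_yf^a_j(\bar w),d\rangle)_j,\ (\langle\nabla_yg_i(\bar w),d\rangle)_{i\in I}\big).$$
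If $Td=0$, then $d+\varepsilon(\hat y-\bar y)\in\operatorname{cone}(\Gamma(\bar x)-\bar y)$ for all $\varepsilon>0$. Letting $\varepsilon\downarrow0$ in (1) gives $d=0$. So $T$ is injective and $m$ is finite.

By Slater's condition, each $z\in\Theta_a(\bar w)$ has a KKT multiplier $\lambda\in\mathbb R_+^I$, and $(z,\lambda)$ is orthogonal to the range of $T$. Two different weights would give two linearly independent vectors of this kind, so that $m\le k+q-2$. If $k+q\le m+1$, we conclude that $\Theta_a(\bar w)=\{\bar z\}$, and Theorem 2.2 applies.

Now let $q=0$, and equip $\mathcal Y=\mathbb R^m$ with the Euclidean norm. The gradients $\nabla_yf_j^a$ are continuous on $X_{\rm ad}\times\mathcal Y$ by [Rockafellar, 1970, Corollary 25.5.1, Theorem 25.7]. By (1), there is $\beta>0$ such that their convex hull contains the closed $\beta$-ball around $0$ at every $w\in X_{\rm ad}\times\mathcal Y$ near $\bar w$.

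The vector $r:=\sum_j\bar z_j\nabla_yf_j^a(w)$ tends to $0$ as $w\to\bar w$. If $r=0$, then $\bar z\in\Theta_a(w)$. Otherwise, choose $\tilde z\in\Delta^k$ with $\sum_j\tilde z_j\nabla_yf_j^a(w)=-\beta r/|r|$. For $s:=|r|/(|r|+\beta)$, we then have $(1-s)\bar z+s\tilde z\in\Theta_a(w)$. Thus every $w$ near $\bar w$ has a weight near $\bar z$, and $\bar w$ is a local minimizer of (SVBPP$_{a,c}$).

2. Take $X_{\rm ad}=\{0\}$ and suppress $x$. Put $d:=m-\min\{q,m\}+1$, so that $k\ge d+1$. Write $y=(y',y_d,y'')\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{m-d}$. Let $\Gamma$ be given by $y_d\ge0$ and $y''\ge0$. If $q>m$, we add $q-m$ copies of the constraint $-1\le0$.

Choose $p_1,\dots,p_k\in\mathbb R^m$ whose last $m-d$ entries equal $-1$ and whose projections onto the first $d$ coordinates contain the ball of radius $3$ around $0$ in their convex hull. Set
$$f_j(y):=\tfrac12|y-p_j|^2,\qquad F(y):=\tfrac12|y'|^2-y_d .$$
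The only element of $\Phi_a(z)$ is the projection of $p_a(z):=\sum_jz_j(p_j-a_j)$ onto $\Gamma$. For small $a$, the last $m-d$ entries of $p_a(z)$ are negative, and the first $d$ entries cover the ball of radius $2$ as $z$ ranges over $\Delta^k$.

Let $c=(c',c_d,c'')$ satisfy $|c|<1$, and choose $\bar z$ such that $p_a(\bar z)$ starts with $(-c',-1)$. Then $\Phi_a(\bar z)=\{\bar y\}$ with $\bar y:=(-c',0,0)$. For $z$ near $\bar z$, the lower level solution has the form $(y',0,0)$, and $\bar y$ minimizes $F^c$ among such points. So $(\bar y,\bar z)$ is a local minimizer of (BPP$_{a,c}$). On the other hand, $(-c',t,0)$ is weakly efficient for $t\in(0,1]$, and its objective value is $F^c(\bar y)+(c_d-1)t<F^c(\bar y)$. □

The threshold does not depend on the leader's space. In particular, the first assertion applies to every $k$ and $q$ if $\mathcal Y$ is infinite-dimensional.

### 4.2 An application to bilevel optimal control

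Let $\Omega\subset\mathbb R^n$ be a bounded domain and $\mathcal Y=L^2(\Omega)$. Consider
$$\Gamma(x)=\{y\mid y_-(x)\le y\le y_+(x)\text{ a.e. on }\Omega\},\qquad f_j(x,y)=h_j(x,y)+\beta_j\|y\|_{L^1(\Omega)} .\tag{8}$$
Here $y_\pm\colon\mathcal X\to L^2(\Omega)$ are continuous, with $y_-(x)<y_+(x)$ a.e. for $x\in X_{\rm ad}$. Moreover, $\beta_j\ge0$, and each $h_j$ is continuous, as well as convex and Gâteaux differentiable in $y$.

This includes the simple and the inverse control problem of [Dempe and Mehlitz, 2018, Section 4.2] with the box constraints given there. Their lower level objectives are a tracking term, the control effort, and a sparsity term.

**Theorem 4.3.** *Let Assumption 2.1 hold with the data (8). For all $(a,c)$ outside a meager set, each local minimizer $(\bar w,\bar z)$ of (BPP$_{a,c}$) satisfies $\Theta_a(\bar w)=\{\bar z\}$, and $\bar w$ is a strict local minimizer of (SVBPP$_{a,c}$).*

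*Proof.* Pointwise truncation at the bounds shows that $\Gamma$ is lower semicontinuous, so (C1) holds. By Theorem 3.5, it remains to show that no $(x,y)\in\operatorname{gph}\Gamma$ is sharp for any $a$.

Since $y_-(x)<y_+(x)$, there are $\sigma\in\{\pm1\}$, $\varepsilon>0$, and a set $E\subset\Omega$ of positive measure such that $y+\sigma\varepsilon\chi_E\in\Gamma(x)$, where $\chi_E$ is the characteristic function of $E$. Choose measurable sets $E_l\subset E$ with measures $\mu_l>0$ tending to $0$. The directions $d_l:=\sigma\mu_l^{-1/2}\chi_{E_l}$ belong to $\operatorname{cone}(\Gamma(x)-y)$, have norm $1$, and converge weakly to $0$. Consequently,
$$(f_j^a(x,\cdot))'(y;d_l)\le\langle\nabla_yh_j(x,y)+a_j,d_l\rangle+\beta_j\mu_l^{1/2}\to0$$
for every $j$. Thus (1) fails for all $\alpha>0$. □

Genericity refers here to lower level tilts in $L^2(\Omega)$. We make no claim for the topology of $L^\infty(\Omega)$.

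## 5 Concluding remarks

For generic tilts and under any one of (C1)–(C3), artificial local minimizers of the weighted-sum surrogate occur only at sharp efficient points. Elsewhere, a single weight certifies strict local optimality. Examples 2.4 and 3.6 show that neither the perturbation of the lower level nor the exception for sharp points can be removed. At sharp points and for exceptional tilts, the test over all weights from [Dempe and Mehlitz, 2018] remains the appropriate tool.

We do not know whether Theorem 3.5 stays true when none of (C1)–(C3) is assumed.

## References

G. B. Allende and G. Still. Solving bilevel programs with the KKT-approach. *Mathematical Programming*, 138:309–332, 2013.

M. Benko and P. Mehlitz. On implicit variables in optimization theory. *Journal of Nonsmooth Analysis and Optimization*, 2, 2021. arXiv:2008.08677.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, Berlin, 1998.

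H. Bonnel and J. Morgan. Semivectorial bilevel optimization problem: penalty approach. *Journal of Optimization Theory and Applications*, 131(3):365–382, 2006.

H. Bonnel and J. Morgan. Semivectorial bilevel convex optimal control problems: existence results. *SIAM Journal on Control and Optimization*, 50(6):3224–3241, 2012.

S. Dempe and J. Dutta. Is bilevel programming a special case of a mathematical program with complementarity constraints? *Mathematical Programming*, 131:37–48, 2012.

S. Dempe and P. Mehlitz. Semivectorial bilevel programming versus scalar bilevel programming. Preprint SPP1962-082, DFG Priority Programme 1962, 2018.

S. Dempe, N. Gadhi, and A. B. Zemkoho. New optimality conditions for the semivectorial bilevel optimization problem. *Journal of Optimization Theory and Applications*, 157(1):54–74, 2013.

P. G. Georgiev, D. T. Luc, and P. M. Pardalos. Robust aspects of solutions in deterministic multiple objective linear programming. *European Journal of Operational Research*, 229:29–36, 2013.

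N. Hamada and S. Ichiki. Simpliciality of strongly convex problems. *Journal of the Mathematical Society of Japan*, 73, 2021. arXiv:1912.09328.

B. Jiménez. Strict efficiency in vector optimization. *Journal of Mathematical Analysis and Applications*, 265:264–284, 2002.

A. S. Kechris. *Classical Descriptive Set Theory*. Springer, New York, 1995.

E. Levin, J. Kileel, and N. Boumal. The effect of smooth parametrizations on nonconvex optimization landscapes. arXiv:2207.03512, 2022.

R. R. Phelps. *Convex Functions, Monotone Operators and Differentiability*. Springer, Berlin, second edition, 1993.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, Princeton, 1970.

A. Roy, G. So, and Y.-A. Ma. Optimization on Pareto sets: on a theory of multi-objective optimization. arXiv:2308.02145, 2023.

M. Zamani, M. Soleimani-damaneh, and A. Kabgani. Robustness in nonsmooth nonlinear multi-objective programming. *European Journal of Operational Research*, 247:370–378, 2015.
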